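\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bi}{{\bm i}}
\newcommand{\bj}{{\bm j}}
\newcommand{\im}{\mathrm i}
\newcommand{\etaV}{\boldsymbol{\eta}}
\newcommand{\dd}{\mathsf d}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

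\title{\textbf{When space--time dependence restores root-$N$ inference on point impacts: a sharp threshold for Gaussian fields on a bounded region}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent observations, an unknown functional slope rules out root-$N$ inference on point-impact coefficients. We show that spatial dependence can remove this obstacle. The curves are continuously observed sections of a stationary Gaussian space--time field with a power-law spectrum, taken at $N=n^d$ grid points of a fixed region. A spatial frequency $k$ decorrelates in time $|k|^{-z}$, and $\kappa<2$ is the roughness index of the curves. The errors are independent of the field, and $n^{-\gamma/2}$ is the rate when only the coefficients are unknown; we treat $0<\gamma\le d$. The whole curve also acts through an unknown functional that is Lipschitz in $L^q$, $1\le q\le2$. This functional may involve unobserved correlated curves, and may be nonlinear if the spatial smoothness is below one. For separated impacts of fixed size, unknown in number and location, the minimax rate for the coefficients is $\max\{n^{-\gamma/2},n^{-(\gamma+z\kappa)/(2+q\kappa)}\}$, the lower bound being proved for Gaussian errors of Mat\'ern type. The oracle rate is thus attainable if and only if $2z\ge q\gamma$, which excludes separable fields. Strictly above this threshold, a procedure that estimates neither the functional nor the spatial trend gives chi-square confidence sets and a rate-optimal test of no impact. For diffusive fields, bounded slopes and errors as smooth as the covariate, this is root-$N$ inference in dimensions $d\le3$.
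\end{abstract}

\noindent\textbf{Keywords:} Points of impact, Fixed-domain asymptotics, Nonseparable covariance, Minimax rates, Semiparametric inference.

\section{Introduction}

Functional regression relates a scalar response to a whole curve. Point-impact models add the values of the curve at a few unknown times, and the main interest lies in those times and their coefficients. For independent fractional Brownian curves with one impact and no slope, \citet{ms} showed that the coefficient can be estimated at the rate $N^{-1/2}$. \citet{kps} added an unknown slope and an unknown number of impacts. They estimated the number consistently and the locations at the rate $N^{-1/\kappa}$, where $\kappa$ is the roughness index of the curves, but their rates for the coefficients are nonparametric. Later work on independent curves concerns nonlinear links \citep{poss}, testing \citep{shirvani} and functional responses \citep{klo}.

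\citet{bouka} brought the problem to spatial data. They sought a root-$N$ chi-square procedure whose limit is unaffected by the slope, by a spatial trend and by estimation of the locations. They assume that the number and locations are well estimated and that a certain Schur complement is nonsingular. They list a data-driven theory for the number and locations, and a data-driven long-run covariance, as open problems.

There is an obstacle to this programme. The Schur complement is zero for every mean-square continuous covariate. Moreover, with Gaussian errors whose covariance matrix is bounded below, no uniformly valid test has power against root-$N$ alternatives (Proposition~\ref{prop:nogo}). The reason is that a narrow bump in the slope imitates a point impact.

We show that the programme can nevertheless be completed in the setting suggested by their weather application, where one space--time field is observed at more and more sites of a bounded region. The model is
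\begin{equation}\label{eq:model}
Y_\bi=\Phi(s_\bi,X_\bi,U_\bi)+\sum_{a=1}^A\eta_aX_\bi(\tau_a)+r(s_\bi)+\xi_\bi,
\qquad \bi\in\mathcal I_n,
\end{equation}
where $X_\bi=X(s_\bi,\cdot)$ is observed, $U_\bi=U(s_\bi,\cdot)$ collects unobserved curves, and $\Phi$, $r$, $A$, $\tau$, $\etaV$ are unknown. The regression equation of \citet{bouka} is the case $\Phi=\langle\Psi,X_\bi\rangle$. We wish to estimate $(A,\tau,\etaV)$ and to test
\begin{equation}\label{eq:hyp}
H_0:\etaV=0\qquad\text{versus}\qquad H_1:\etaV\ne0 .
\end{equation}

The mechanism is simple. In a diffusive field, small spatial features are short-lived: the frequency $k$ decorrelates in time $|k|^{-z}$, with $z=2$. Differencing in \emph{space} therefore makes the curves almost white in \emph{time}. Cumulative effects of such curves average out, and point evaluations do not.

We assume that $(X,U)$ is a stationary Gaussian field with a power-law spectrum and spatial smoothness $\nu$. The errors are independent of it and have smoothness $\beta\in(\nu-d/2,\nu]$; put $\gamma=d-2(\nu-\beta)$. The functional $\Phi$ is Lipschitz in $L^q$, and is linear and free of $s$ if $\nu\ge1$. The impacts are separated and, for estimation, bounded away from zero. Our contributions are as follows.

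First, we find the minimax rates for $\etaV$ and $\tau$ for every $z\ge0$, with lower bounds for Gaussian errors of Mat\'ern type (Theorem~\ref{thm:rates}). The oracle rate $n^{-\gamma/2}$ is attainable if and only if
\[
2z\ge q\gamma .
\]
Second, when $2z>q\gamma$, least squares on spatial differences at the estimated locations is asymptotically equivalent to the same regression with $A$, $\tau$ and $\Phi$ known (Theorem~\ref{thm:clt}). Its variance is estimated by an average over time, with no bandwidth. For Gaussian errors and regular spectral tails, suitable filters come arbitrarily close to the oracle Cram\'er--Rao bound (Proposition~\ref{prop:eff}). Third, in the same regime a self-normalized scan solves \eqref{eq:hyp} at the optimal rate (Theorem~\ref{thm:test}). These results include cases in which the slope cannot be consistently estimated at all (Proposition~\ref{prop:slope}).

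To our knowledge, root-$N$ inference on point impacts, uniform over a ball of slopes, has not been established before under any design. Several ingredients are borrowed. Regression on discrete Laplacians is taken from \citet{ds}, who prove consistency for a scalar spatial covariate when $\gamma>0$. For scalar covariates, see also \citet{bw}, the minimax analysis of \citet{huang}, and \citet{bolin}, who estimates a pointwise coefficient consistently next to a spatially smoothed effect. Temporal contrasts and peak picking come from \citet{kps}, and Gaussian integration by parts was used for impacts by \citet{poss}. The new elements are the threshold and the control of an arbitrary Lipschitz functional in Lemma~\ref{lem:nuis}.

Section~\ref{sec:method} describes the procedure and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} gives examples, Section~\ref{sec:concl} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

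\section{Estimation and testing methodology}\label{sec:method}

\subsection{Spatial lattice and functional notation}
Let $\mathcal I_n=\{1,\dots,n\}^d$, $N=n^d$ and $s_\bi=\bi/n$. We observe $Y_\bi$ and $X_\bi(t)$, $0\le t\le1$, for $\bi\in\mathcal I_n$. We write $|\cdot|$ for the Euclidean norm, $\jb{x}=1+|x|$, and $\norm\cdot_q$ for the $L^q$ norm of a scalar or vector-valued function. For a finite signed measure $\mu$, put $X_\bi(\mu)=\int X_\bi\,d\mu$ and $\widehat\mu(\omega)=\int e^{\im\omega t}\mu(dt)$.

\subsection{Population identification}
The Schur complement $\Lambda_\tau$ of \citet{bouka} is the covariance matrix of the residual of $(X_\bi(\tau_a))_{a\le A}$ after projection on the closed span of the variables $\langle\psi,X_\bi\rangle$, $\psi\in L^2[0,1]$. The following elementary fact holds for any dependence between the curves.

\begin{proposition}[The obstacle]\label{prop:nogo}
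Let the $X_\bi$ be centered continuous curves with a common continuous covariance that does not depend on $n$. Then $\Lambda_\tau=0$ for all $\tau\in(0,1)^A$.

Suppose also that $\Phi=\langle\Psi,X_\bi\rangle$, $A=1$, and the errors are Gaussian and independent of the curves, with covariance matrix at least $c\,\mathrm{Id}$, $c>0$. For every $b\in\R$ there are slopes with $\norm{\Psi_N}_\infty\to0$ such that the laws of the data under $(\Psi,\eta)=(0,bN^{-1/2})$ and $(\Psi_N,0)$ are at total variation distance $o(1)$.
\end{proposition}

Spatially continuous errors on a bounded region escape the second conclusion, because their covariance matrix is not bounded below.

\subsection{The filtered score}
A \emph{filter of order $m\in\mathbb N$} is a map $(Dy)_\bi=\sum_\bj\varphi_\bj y_{\bi+\bj}$ with finitely many real coefficients, not all zero, whose symbol $\widehat D(\lambda)=\sum_\bj\varphi_\bj e^{\im\lambda\cdot\bj}$ satisfies $|\widehat D(\lambda)|\le C|\lambda|^{2m}$. The $m$th power of the discrete Laplacian is an example. Sums over $\bi$ run over the $M\sim N$ sites at which the filter can be evaluated, and $D$ also denotes the corresponding $M\times N$ matrix.

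In the \emph{plain version} of the method, put $Z_\bi=(DX)_\bi$ and $\mathcal T=[0,1]$. Below the threshold we use the \emph{contrast version}
\[
Z_\bi=(\mathrm{Id}-\mathcal A_h)^2(DX)_\bi,\qquad
\mathcal A_hy(t)=\frac1{2h}\int_{t-h}^{t+h}y(u)\,du,\qquad \mathcal T=[2h,1-2h].
\]
In both versions define, for $t,u\in\mathcal T$,
\[
\widehat K(t)=\frac1M\sum_\bi Z_\bi(t)(DY)_\bi,\qquad
\widehat\Theta(t,u)=\frac1M\sum_\bi Z_\bi(t)(DX)_\bi(u),\qquad
\widehat\theta=\widehat\Theta(\tfrac12,\tfrac12).
\]

\subsection{Estimation of the number, locations and coefficients}
Find a maximizer of $|\widehat K|$ on $\mathcal T$. If the maximum is at most $|\widehat\theta|/\log N$, stop. Otherwise record the maximizer, delete the open interval of radius $1/\log N$ around it, and repeat on what remains. Let $\widehat\tau_1<\dots<\widehat\tau_{\widehat A}$ be the recorded points, and let $\widehat\etaV$ solve
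\begin{equation}\label{eq:etahat}
\sum_b\widehat\Theta(\widehat\tau_a,\widehat\tau_b)\,\widehat\eta_b=\widehat K(\widehat\tau_a),\qquad a\le\widehat A .
\end{equation}
In the plain version this is least squares on the filtered data.

\subsection{Test statistics}
In the plain version put
\[
\widehat\sigma_n^2=\frac1{\widehat\theta^{\,2}}\int_0^1\Big\{\widehat K(t)-\sum_b\widehat\eta_b\widehat\Theta(t,\widehat\tau_b)\Big\}^2dt,
\qquad
T_n=\frac{\sup_t\widehat K(t)^2}{\int_0^1\widehat K(t)^2dt}.
\]
The scores at other times serve as replicates of the score at an impact, much like the placebo statistics of \citet{gj}. No spatial long-run covariance has to be estimated. The statistic $T_n$ scans over $t$ because the locations are not identified under $H_0$.

\section{Assumptions and main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Space--time covariate]\label{as:X}
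The field $(X,U)$ on $\R^d\times\R$ is finite-dimensional, centered, stationary and Gaussian, with continuous paths. Its matrix spectral density $\bm f(k,\omega)$ is continuously differentiable in $\omega$, and $f$ denotes the entry belonging to $X$. For some $\nu>0$, $z\ge0$ and $\kappa_0>0$,
\[
f\ge cf_*,\qquad
\norm{\bm f}+(\jb k^z+|\omega|)\norm{\partial_\omega\bm f}\le Cf_*,\qquad
f_*=\jb k^{-2\nu-d-z}\Big(1+\frac{|\omega|}{\jb k^z}\Big)^{-1-\kappa_0}.
\]
Moreover $z\kappa_0\ne2\nu$, and $\kappa:=\min(\kappa_0,2\nu/z)<2$, with $\kappa=\kappa_0$ if $z=0$.
\end{assumption}

Separable covariances have $z=0$. The unobserved field $U$ may be as rough as $X$ and arbitrarily strongly correlated with it.

\begin{assumption}[Filter]\label{as:D}
$D$ is a fixed filter of order $m>\nu+z+d/4$.
\end{assumption}

\begin{assumption}[Error field and spatial trend]\label{as:err}
The vector $\zeta=(r(s_\bi)+\xi_\bi)_\bi$ is independent of $(X,U)$. For some $\beta\in(\nu-d/2,\nu]$, with probability tending to one,
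\[
\text{(a)}\quad|D\zeta|^2\le CNn^{-2\beta},\qquad\qquad
\text{(b)}\quad|D^\top D\zeta|^2\ge cNn^{-2\beta}.
\]
We put $\gamma=d-2(\nu-\beta)\in(0,d]$.
\end{assumption}

\begin{assumption}[Functional nuisance]\label{as:Phi}
For fixed $q\in[1,2]$ and $L>0$, and all vector-valued curves $y,y'$,
\[
|\Phi(s,y)-\Phi(s,y')|\le L\norm{y-y'}_q,\qquad
|\Phi(s,y)-\Phi(s',y)|\le L|s-s'|(1+\norm y_q).
\]
If $\nu\ge1$, then $\Phi$ is also linear in $y$ and does not depend on $s$.
\end{assumption}

Bounded slopes correspond to $q=1$ and square-integrable slopes to $q=2$.

\begin{assumption}[Impact configuration]\label{as:imp}
For a fixed $\epsilon_0\in(0,1/4]$, the points $\tau_1<\dots<\tau_A$ lie in $[\epsilon_0,1-\epsilon_0]$ and are at least $\epsilon_0$ apart, and $|\eta_a|\le1/\epsilon_0$.
\end{assumption}

Let $\mathcal P$ be the set of $(\Phi,A,\tau,\etaV)$ satisfying Assumptions~\ref{as:Phi} and \ref{as:imp}, and let $\mathcal P_*$ be the subset on which every $|\eta_a|\ge\epsilon_0$. The last assumption is used only for lower bounds and efficiency.

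\begin{assumption}[Gaussian errors]\label{as:G}
$\xi_\bi=\xi(s_\bi)$ for a centered stationary Gaussian field, independent of $(X,U)$, with spectral density $f_\xi(k)\asymp\jb k^{-2\beta-d}$, where $\max(0,\nu-d/2)<\beta\le\nu$. The trend $r$ is H\"older of some order greater than $\beta$.
\end{assumption}

\begin{remark}\label{rem:err}
Under Assumption~\ref{as:D}, Assumption~\ref{as:G} implies Assumption~\ref{as:err}. Indeed, $n^\beta\xi_\bi$ has lattice spectral density of order $(|\lambda|+1/n)^{-2\beta-d}$. After filtering by $D$, or by $D^\top D$ at interior sites, the density is bounded and the variance is bounded below, so the mean squares concentrate. The trend contributes $o(n^{-\beta})$ at each site, since $D$ annihilates polynomials of degree less than $2m$. If $\nu<d/2$, the ergodic theorem also gives Assumption~\ref{as:err} with $\beta=0$ for any continuous $r$ and any stationary ergodic lattice errors that are independent of $(X,U)$ and have a nonzero spectral density.
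\end{remark}

\subsection{Minimax rates}
Put
\[
\rho_n=\max\big\{n^{-\gamma/2},\,n^{-(\gamma+z\kappa)/(2+q\kappa)}\big\},\qquad
\delta_n=n^{-z-\gamma/\kappa}.
\]
Then $\rho_n=n^{-\gamma/2}$ if and only if $2z\ge q\gamma$. In that case we use the plain version. Otherwise we use the contrast version with $h=\rho_n^q$.

\begin{theorem}[Minimax rates and the threshold]\label{thm:rates}
(i) Under Assumptions~\ref{as:X}, \ref{as:D} and \ref{as:err}(a), uniformly over $\mathcal P_*$,
\[
\Pp(\widehat A=A)\to1,\qquad|\widehat\tau-\tau|=O_p(\delta_n),\qquad|\widehat\etaV-\etaV|=O_p(\rho_n).
\]
(ii) Under Assumptions~\ref{as:X} and \ref{as:G} there is $c>0$ such that, for large $n$ and all estimators $\widetilde\tau,\widetilde\eta$,
\[
\sup\Pp(|\widetilde\tau-\tau|\ge c\delta_n)\ge\tfrac14,\qquad
\sup\Pp(|\widetilde\eta-\eta|\ge c\rho_n)\ge\tfrac14 .
\]
The suprema are over the elements of $\mathcal P_*$ with $A=1$ and $\Phi=\langle\Psi,X_\bi\rangle$. With $n^{-\gamma/2}$ in place of $\rho_n$, the second bound holds even if $\Phi=0$ and $\tau$ is known.
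\end{theorem}

In particular, when $\beta=\nu$ the minimax rate for the coefficients is $N^{-1/2}$ if and only if $2z\ge qd$.

\subsection{Inference above the threshold}

\begin{theorem}[Oracle property and chi-square limit]\label{thm:clt}
Let Assumptions~\ref{as:X}--\ref{as:err} hold and let $2z>q\gamma$. Let $\widehat\etaV^{\,\rm or}$ be the least squares coefficient of $D(Y-\Phi)$ on $DX(\tau_1),\dots,DX(\tau_A)$, computed with the true $\Phi$ and $\tau$. For each $A\ge1$, uniformly over the elements of $\mathcal P_*$ with $A$ impacts,
\[
\widehat\etaV-\widehat\etaV^{\,\rm or}=o_p(n^{-\gamma/2}),\qquad
\frac{\widehat\etaV-\etaV}{\widehat\sigma_n}\xrightarrow{\mathcal D}\mathcal N_A(0,\mathrm{Id}),\qquad
\frac{|\widehat\etaV-\etaV|^2}{\widehat\sigma_n^2}\xrightarrow{\mathcal D}\chi_A^2,
\]
and $\widehat\sigma_n\asymp n^{-\gamma/2}$ with probability tending to one. If $\tau$ is known and used in place of $\widehat\tau$, the same holds with $\mathcal P$ in place of $\mathcal P_*$, and hence also under $H_0$.
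\end{theorem}

\begin{theorem}[Optimal test with unknown locations]\label{thm:test}
Let Assumptions~\ref{as:X}--\ref{as:err} hold and let $2z>q\gamma$. Reject $H_0$ when $T_n>2m\log n$.

(i) The size tends to zero uniformly over $\mathcal P\cap\{\etaV=0\}$. For some $C_0<\infty$, the power tends to one uniformly over
\[
\mathcal P\cap\big\{\max\nolimits_a|\eta_a|\ge C_0\,n^{-\gamma/2}\sqrt{\log n}\big\}.
\]

(ii) Under Assumption~\ref{as:G}, if $C_0$ is replaced by a small enough $c_0>0$, the sum of the two maximal error probabilities of any test is at least $1-o(1)$.
\end{theorem}

Let $\mathfrak F_n$ be the Fisher information for one coefficient $\eta_a$ when everything else in \eqref{eq:model} is known and $\Phi=0$.

\begin{proposition}[Efficiency]\label{prop:eff}
Let Assumptions~\ref{as:X} and \ref{as:G} hold and let $2z>q\gamma$. Suppose that $n^{2\nu+d}\int f(nk,\omega)\,d\omega$ and $n^{2\beta+d}f_\xi(nk)$ converge for every $k\ne0$. For each $\epsilon>0$ there is a filter satisfying Assumption~\ref{as:D}, and depending on the two limits, for which $\Pp(\mathfrak F_n\widehat\sigma_n^2\le1+\epsilon)\to1$ in Theorem~\ref{thm:clt}.
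\end{proposition}

\begin{proposition}[The slope need not be estimable]\label{prop:slope}
Let Assumptions~\ref{as:X} and \ref{as:G} hold, with $\Phi=\langle\Psi,X_\bi\rangle$ and $z>\gamma$. Then no test distinguishes two fixed slopes $\Psi,\Psi'\in L^2[0,1]$ consistently, even if all other parameters are known.
\end{proposition}

Since $z>\gamma$ implies $2z>q\gamma$, Theorems~\ref{thm:clt} and \ref{thm:test} apply in this situation.

\section{Examples}\label{sec:ex}

Stochastic advection--diffusion equations are standard models for meteorological fields \citep{sks,lindgren}. Consider the stationary solution of
\[
\{\partial_t+v\cdot\nabla+(a^2-\Delta)^{z/2}\}X=\dot W,\qquad a>0,
\]
where the noise is white in time with spatial spectrum $(a^2+|k|^2)^{-b}$. Its spectral density is proportional to
\[
\frac{(a^2+|k|^2)^{-b}}{(\omega+v\cdot k)^2+(a^2+|k|^2)^z}.
\]
If $z\ge1$ or $v=0$, Assumption~\ref{as:X} holds with $\kappa_0=1$ and $\nu=b+(z-d)/2$, provided $0<\nu\ne z/2$. For ordinary diffusion ($z=2$) with $\beta=\nu$ and $q=1$, Theorem~\ref{thm:clt} gives root-$N$ inference for $d\le3$. When $\nu<1$ this covers nonlinear cumulative effects such as degree days, $\int_0^1(X_\bi(t)-x_0)_+\,dt$.

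The joint Mat\'ern density $(a^2+|k|^2+\omega^2)^{-\nu-(d+1)/2}$, a member of the class of \citet{stein}, satisfies Assumption~\ref{as:X} for $\nu<1$, with $z=1$ and $\kappa=2\nu$. Table~\ref{tab} compares these fields with a separable one.

\begin{table}[h]
\centering
\caption{Minimax rates in the plane ($d=2$) when $\beta=\nu$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Covariate&$z$&$\kappa$&$\etaV$, $q=1$&$\etaV$, $q=2$&$\tau$\\
\midrule
Separable, exponential in time&$0$&$1$&$N^{-1/3}$&$N^{-1/4}$&$N^{-1}$\\
Joint Mat\'ern&$1$&$2\nu$&$N^{-1/2}$&$N^{-\frac{1+\nu}{2+4\nu}}$&$N^{-\frac12-\frac1\kappa}$\\
Advection--diffusion&$2$&$\min(1,\nu)$&$N^{-1/2}$&$N^{-1/2}$&$N^{-1-\frac1\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For the Gaussian fields considered here, the cost of separating point impacts from cumulative effects depends on how fast small spatial features decay. Below $2z=q\gamma$ the cost is a power of the sample size. Above it, the functional, the number of impacts and their locations have no first-order effect on inference.

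The results require a regular grid, stationarity, and curves observed continuously without noise. A time grid would at least have to resolve the scale $n^{-z}$. Below the threshold, the choice of $h$ uses the exponents of the model. For errors with a nugget ($\beta=0$), or errors smoother than the covariate, we have upper bounds but do not claim optimality. Irregular sites and non-Gaussian covariates remain open.

\appendix
\section{Technical Proofs}\label{sec:proofs}

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the element of $\mathcal P$, so all estimates are uniform. We write $\norm W_{(p)}=(\E|W|^p)^{1/p}$ for $p\ge2$. Put
\[
J=n^\gamma,\quad\ell=n^{-z},\quad\rho=\rho_n,\quad\vartheta=(h/\ell)^\kappa,\quad
g_u(\omega)=u\jb{u\omega}^{-1-\kappa},\quad\dd(v)=\min(1,|v|/h)^{\kappa/2},
\]
where $h:=\ell$ in the plain version. In both versions $h$ and $\rho$ are negative powers of $n$, and
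\begin{equation}\label{eq:scales}
h\le\ell,\qquad \rho=(J\vartheta)^{-1/2}\ge(N\vartheta)^{-1/2},\qquad h^{1/q}\le\rho,\qquad h\rho^{2/\kappa}=\delta_n .
\end{equation}
Since $\kappa<2$,
\begin{equation}\label{eq:gint}
\int\min(1,v^2\omega^2)\,g_u(\omega)\,d\omega\le C\min(1,|v|/u)^\kappa .
\end{equation}

The estimators, $\widehat\sigma_n$ and $T_n$ are unchanged if $D$ is multiplied by a constant. We therefore compute $Z_\bi$, $\widehat K$ and $\widehat\Theta$ with $n^\nu D$, and write $\widetilde y=n^\nu Dy$ for any array $y$. For the upper bounds we condition on $\zeta$ in the event of Assumption~\ref{as:err}. Thus $\zeta$ is deterministic and $|\widetilde\zeta|^2\le CN^2/J$.

We use Gaussian concentration for Lipschitz functions, and the equivalence of moments for Gaussian norms and Gaussian quadratic forms \citep{bogachev}. If $y_1,y_2$ are centered jointly Gaussian vectors with covariance matrices $\Gamma_1,\Gamma_2$, then Wick's formula gives
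\begin{equation}\label{eq:wick}
\norm{y_1^\top y_2-\E y_1^\top y_2}_{(p)}^2\le C_p\norm{\Gamma_1}_{\rm HS}\norm{\Gamma_2}_{\rm HS}.
\end{equation}

\subsection{Preliminary Lemmas}

The lattice field $V_\bi(t)=n^\nu(X,U)(\bi/n,t)$ has the spectral density
\[
\bm F_n(\lambda,\omega)=n^{2\nu+d}\sum_{\bj\in\mathbb Z^d}\bm f\big(n(\lambda+2\pi\bj),\omega\big),\qquad\lambda\in[-\pi,\pi]^d .
\]
Let $F_n$ be its entry for $X$. Throughout, $x=|\lambda|+1/n$.

\begin{lemma}[Lattice spectrum]\label{lem:spec}
We have $F_n\ge cg_\ell$ and
\[
\norm{\bm F_n}\le Cx^{-2\nu-d}g_{\ell/x^z}\le Cx^{-2\nu-d-z}g_\ell,\qquad
\norm{\partial_\omega\bm F_n}\le Cx^{-2\nu-d-2z}\,\frac{\ell\,g_\ell}{\jb{\ell\omega}}.
\]
\end{lemma}

\begin{proof}
With $y=|\lambda+2\pi\bj|+1/n$, the envelope of the $\bj$th term is $y^{-2\nu-d-z}\ell\jb{\ell\omega/y^z}^{-1-\kappa_0}$. For $\bj=0$ this is at most $x^{-2\nu-d}g_{\ell/x^z}$. For $\bj\ne0$ we have $y\asymp|\bj|$, and grouping dyadically shows that these envelopes sum to the order of
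\[
\ell\sum_{j\ge0}2^{-j(2\nu+z)}\jb{2^{-jz}\ell\omega}^{-1-\kappa_0}\asymp g_\ell(\omega).
\]
The last relation is clear if $z=0$ or $\ell|\omega|\le1$. Otherwise, the terms with $2^{jz}>\ell|\omega|$ contribute the order $\ell|\ell\omega|^{-1-2\nu/z}$. The others are of order $\ell|\ell\omega|^{-1-\kappa_0}2^{j(z\kappa_0-2\nu)}$, a geometric sequence with ratio different from one, whose sum has the order of its first or last term.

This proves the lower bound. The bounds on $\bm F_n$ follow because $cx^{z\kappa}g_\ell\le g_{\ell/x^z}\le Cx^{-z}g_\ell$ and $z\kappa\le2\nu$. Differentiation multiplies each envelope by at most $C\ell/(y^z+\ell|\omega|)\le Cx^{-z}\ell/\jb{\ell\omega}$.
\end{proof}

Put $v(\mu)^2=\int|\widehat\mu|^2g_\ell$. By Lemma~\ref{lem:spec}, the lattice field $\widetilde X_\bi(\mu)$ has spectral density at most
\begin{equation}\label{eq:gram}
C|\lambda|^{4m-2\nu-d-z}\,v(\mu)^2 .
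\end{equation}
In particular its covariance matrix has operator norm at most $Cv(\mu)^2$.

Call $\chi$ an \emph{$h$-kernel} if $\chi(u)=\int e^{\im\omega u}\psi(\omega)\,d\omega$ with $|\psi|+h^{-1}|\psi'|\le Cg_h$.

\begin{lemma}[Kernel bounds]\label{lem:kern}
An $h$-kernel satisfies $|\chi(u)|\le Ch/(h+|u|)$ and $\norm\chi_{L^p(\R)}\le Ch^{1/p}$ for $1\le p\le2$. For $|v|\le h$, the function $\chi(\cdot+v)-\chi$ satisfies the same bounds multiplied by $\dd(v)$.
\end{lemma}

\begin{proof}
Rescale so that $h=1$. Then $\psi$ and $\psi'$ are bounded in $L^1\cap L^2$, so $\jb u\chi(u)$ is bounded in $L^\infty\cap L^2$. H\"older's inequality gives the $L^p$ bound. For the increment, apply the same argument to $\psi_v=(e^{\im\omega v}-1)\psi$, which satisfies $|\psi_v|+|\psi_v'|\le C|v|^{\kappa/2}\jb\omega^{-1-\kappa/2}$.
\end{proof}

Write $Z_\bi(t)=\widetilde X_\bi(\mu_t)$. Then $\widehat\mu_t(\omega)=e^{\im\omega t}w(\omega)$, with $w=1$ in the plain version and $w=\{1-\sin(h\omega)/(h\omega)\}^2$ in the contrast version. Let $\varepsilon_t$ be the unit mass at $t$, and put
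\[
\theta=\Cov(Z_\bi(t),\widetilde X_\bi(t)),\qquad
\Cc(t-u)=\theta^{-1}\Cov(Z_\bi(t),\widetilde X_\bi(u)).
\]

\begin{lemma}[Filtered covariances]\label{lem:cov}
(i) We have $v(\mu_t)^2\le C\vartheta$ and $v(\mu_t-\mu_u)^2\le C\vartheta\,\dd(t-u)^2$. The same holds for $\varepsilon_t$ with $1$ in place of $\vartheta$.

(ii) Each coordinate of $\Cov(V_\bj(u),Z_\bi(t))$ is $\vartheta$ times an $h$-kernel evaluated at $u-t$.

(iii) We have $\theta\asymp\vartheta$. The function $\Cc$ is an $h$-kernel, with $1-\Cc(u)\asymp\dd(u)^2$ and $1+\Cc(u)\ge c$.
\end{lemma}

\begin{proof}
We claim that
\begin{equation}\label{eq:w}
wg_\ell+h^{-1}\Big(|w'|+\frac{\ell w}{\jb{\ell\omega}}\Big)g_\ell\le C\vartheta g_h,\qquad
wg_\ell\ge c\vartheta g_h\ \text{ for }|\omega|\ge1/h .
\end{equation}
This is immediate in the plain version. In the contrast version use
\[
w+|\omega w'|\le C\min(1,|h\omega|^4),\qquad g_\ell\le\vartheta h|h\omega|^{-1-\kappa},\qquad \ell/\jb{\ell\omega}\le1/|\omega|,
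\]
together with $\kappa<2$. For $|h\omega|\ge1$ we have $w\ge c$ and $\ell|\omega|\ge1$, which gives the lower bound.

Part (i) follows from \eqref{eq:w}, \eqref{eq:gint} and $h\le\ell$. In (ii), the function $\psi$ is $\vartheta^{-1}w$ times the $\lambda$-integral of an entry of $\bm F_n$ against a function bounded by $|\widehat D|$. Since $\int|\lambda|^{2m-2\nu-d-2z}d\lambda<\infty$, the claim follows from Lemma~\ref{lem:spec} and \eqref{eq:w}.

For (iii), Lemma~\ref{lem:spec} gives $\int|\widehat D|^2F_n\,d\lambda\asymp g_\ell$. Hence $\theta\asymp\vartheta$, and $\Cc$ is an $h$-kernel by (ii). Its function $\psi$ is an even probability density, with $\psi\ge cg_h$ for $|\omega|\ge1/h$. The upper bound on $1-\Cc$ follows from \eqref{eq:gint}. Also
\[
1\pm\Cc(hu)\ge c\int_1^\infty(1\pm\cos\omega u)\,\omega^{-1-\kappa}d\omega .
\]
Both integrals are continuous in $u$, are positive for $u\neq0$, and tend to $1/\kappa$ at infinity. Near $u=0$ the first is bounded below and the second is of order $|u|^\kappa$.
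\end{proof}

The next lemma is the main step. Its first part says that, when $z>0$, every admissible functional of the curve is smoother in space than a point evaluation. Put $G_\bi=\Phi(s_\bi,X_\bi,U_\bi)$, and let $\epsilon_n=\ell^{(1-\nu)/(2+z)}$ if $\nu<1$ and $\epsilon_n=\ell^{1/2}$ otherwise. In both cases $\ell^{1/2}\le\epsilon_n\le1$.

\begin{lemma}[The functional nuisance]\label{lem:nuis}
We have $\norm{\widetilde G_\bi}_{(p)}\le C_p\epsilon_n$. For every finite signed measure $\mu$ on $[0,1]$,
\[
\Big\lVert\frac1M\sum_\bi\widetilde G_\bi\widetilde X_\bi(\mu)\Big\rVert_{(p)}
\le C_p\frac{\epsilon_nv(\mu)}{\sqrt N}+C\sup_{\bi,\bj}\big\lVert\Cov(V_\bj(\cdot),\widetilde X_\bi(\mu))\big\rVert_q .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one site.} If $\nu\ge1$, then $\Phi$ is integration against a slope of $L^2$ norm at most $L$. So $\widetilde G_\bi$ is centered Gaussian, with variance at most $C\sup g_\ell=C\ell$ by Lemma~\ref{lem:spec}.

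Let $\nu<1$. Replacing the spatial argument of $\Phi$ by $s_\bi$ in all terms of $\widetilde G_\bi$ costs at most $C_pn^{\nu-1}\le C_p\epsilon_n$. The map $\phi(y)=n^\nu\Phi(s_\bi,n^{-\nu}y)$ is $L$-Lipschitz on $L^2$. Put $b=\ell^{1/(2+z)}$, and split $V=V'+V''$ into the independent parts with frequencies $|\lambda|\le b$ and $|\lambda|>b$. By Lemma~\ref{lem:spec}, the covariance operator of $V''_\bj$ on $L^2[0,1]$ has norm at most
\[
C\ell\int_{|\lambda|>b}|\lambda|^{-2\nu-d-z}d\lambda\le C\ell b^{-2\nu-z}=C\epsilon_n^2 .
\]
Let $\bar\phi(y)=\E\phi(y+V''_{\bm0})$, which is again $L$-Lipschitz. Gaussian concentration, conditionally on $V'$, gives $\norm{\phi(V_\bj)-\bar\phi(V'_\bj)}_{(p)}\le C_p\epsilon_n$ for every $\bj$. For $\bj$ in the support of the filter,
\[
\E\norm{V'_{\bi+\bj}-V'_\bi}_2^2\le C\int_{|\lambda|\le b}|\lambda|^{2-2\nu-d}d\lambda\le C\epsilon_n^2 .
\]
Thus $\norm{\phi(V_{\bi+\bj})-\bar\phi(V'_\bi)}_{(p)}\le C_p\epsilon_n$. The first claim follows because $\sum_\bj\varphi_\bj=0$.

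\emph{Step 2: the sum.} We use three standard facts about the Malliavin derivative $\nabla$ and the divergence $\bm\delta$ over a Gaussian Hilbert space $H$. A square-integrable variable that is Lipschitz along $H$ is differentiable, and its directional derivatives are bounded by the corresponding Lipschitz constants \citep{es}. For such a variable $W$ and $e\in H$,
\[
We=\bm\delta(We)+\langle\nabla W,e\rangle .
\]
Finally, Meyer's inequality states that
\[
\norm{\bm\delta(u)}_{(p)}\le C_p\big(\big\lVert\norm u_H\big\rVert_{(p)}+\big\lVert\norm{\nabla u}_{\rm HS}\big\rVert_{(p)}\big),
\]
with $C_p$ independent of $H$ \citep[Propositions 1.3.3 and 1.5.4]{nualart}.

Let $H$ be the closed span of the field $V$. The first fact and Assumption~\ref{as:Phi} give
\begin{equation}\label{eq:dir}
|\langle\nabla\widetilde G_\bi,e\rangle|\le C\sup_\bj\norm{\Cov(V_\bj(\cdot),e)}_q,\qquad e\in H .
\end{equation}
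Decompose $H=\bigoplus_{j\ge0}H_j$ according to the bands $2^{-j-1}\pi<|\lambda|_\infty\le2^{-j}\pi$. Let $\nabla_j$ and $\bm\delta_j$ act in $H_j$, with the other bands held fixed. Let $e_\bi=\widetilde X_\bi(\mu)$ have components $e_\bi^j\in H_j$, and put $u_j=\sum_\bi\widetilde G_\bi e_\bi^j$, regarded as a random element of $H_j$. The second fact, applied in each band, gives
\begin{equation}\label{eq:ibp}
\sum_\bi\widetilde G_\bi\widetilde X_\bi(\mu)=\sum_{j\ge0}\bm\delta_j(u_j)+\sum_\bi\langle\nabla\widetilde G_\bi,e_\bi\rangle .
\end{equation}
By \eqref{eq:dir}, the last sum accounts for the second term in the lemma.

By \eqref{eq:gram}, the Gram matrix of $(e_\bi^j)_\bi$ has norm at most $\alpha_j^2=C2^{-j(4m-2\nu-d-z)}v(\mu)^2$. As in Step 1, the part of $V_\bj$ in the $j$th band has covariance operator of norm at most $C2^{j(2\nu+z)}\ell$. Hence \eqref{eq:dir} and $q\le2$ give $\norm{\nabla_j\widetilde G_\bi}_H^2\le C2^{j(2\nu+z)}\ell$. Moreover,
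\[
\norm{u_j}_H^2\le\alpha_j^2\sum_\bi\widetilde G_\bi^2,\qquad
\norm{\nabla_ju_j}_{\rm HS}^2\le\alpha_j^2\sum_\bi\norm{\nabla_j\widetilde G_\bi}_H^2 .
\]
Meyer's inequality, conditionally on the other bands, and Step 1 now yield
\[
\norm{\bm\delta_j(u_j)}_{(p)}\le C_p\sqrt M\,\epsilon_nv(\mu)\,2^{-j(4m-4\nu-d-2z)/2}.
\]
This is summable by Assumption~\ref{as:D}, and \eqref{eq:ibp} completes the proof.
\end{proof}

Define
\begin{gather*}
S(t)=\frac1{\theta M}\sum_\bi\widetilde\zeta_\bi Z_\bi(t),\qquad
B(t)=\frac1{\theta M}\sum_\bi\widetilde G_\bi Z_\bi(t),\\
Q(t,u)=\theta^{-1}\widehat\Theta(t,u)-\Cc(t-u).
\end{gather*}
The model gives
\begin{equation}\label{eq:dec}
\theta^{-1}\widehat K(t)=\sum_b\eta_b\{\Cc(t-\tau_b)+Q(t,\tau_b)\}+S(t)+B(t).
\end{equation}

Say that a continuous process $R$ on a subinterval of $\mathcal T$, or on $\mathcal T^2$, has \emph{size $\alpha$} if $\norm{R(t)}_{(p)}\le C_p\alpha$ and $\norm{R(t)-R(t')}_{(p)}\le C_p\alpha\,\dd(t-t')$ for all $p$. Kolmogorov's chaining bound then gives, on every cube $\mathcal K$ of side $u\le h$,
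\begin{equation}\label{eq:local}
\Big\lVert\sup_{t,t'\in\mathcal K}|R(t)-R(t')|\Big\rVert_{(p)}\le C_p\alpha\,\dd(u).
\end{equation}
Cover the index set by polynomially many cubes and take $p$ large. For every $\epsilon>0$ and $n^{-C}\le u\le h$ we obtain
\begin{equation}\label{eq:global}
\sup|R|=O_p(\alpha n^\epsilon),\qquad
\sup_{|t-t'|\le u}|R(t)-R(t')|=O_p(\alpha\,\dd(u)n^\epsilon).
\end{equation}

\begin{lemma}[Sizes]\label{lem:size}
The processes $S$, $Q$ and $B$ have sizes $\rho$, $(N\vartheta)^{-1/2}$ and $\epsilon_n(N\vartheta)^{-1/2}+h^{1/q}$, respectively. In particular, all three have size $\rho$.
\end{lemma}

\begin{proof}
The process $S$ is Gaussian. By \eqref{eq:gram} and Lemma~\ref{lem:cov},
\[
\Var S(t)\le C(\theta M)^{-2}|\widetilde\zeta|^2v(\mu_t)^2\le C\rho^2 .
\]
Its increments are bounded in the same way, using $\mu_t-\mu_{t'}$. For $Q$, combine \eqref{eq:wick}, \eqref{eq:gram} and Lemma~\ref{lem:cov}(i), varying one argument at a time. For $B$, apply Lemma~\ref{lem:nuis} to $\mu_t$ and to $\mu_t-\mu_{t'}$, and bound the covariance term by Lemmas~\ref{lem:cov}(ii) and \ref{lem:kern}. The last assertion follows from \eqref{eq:scales}.
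\end{proof}

For the lower bounds, let $\Sigma$ be the covariance matrix of the errors, $\bm x(\mu)=(X_\bi(\mu))_{\bi\in\mathcal I_n}$ and $\bm e_\lambda=(e^{\im\lambda\cdot\bi})_{\bi\in\mathcal I_n}$. Put $\pi_n(\lambda)=n^{-2\beta-d}\bm e_\lambda^*\Sigma^{-1}\bm e_\lambda$. The spectral representation gives
\begin{equation}\label{eq:Q}
\Qc(\mu,\mu'):=\E\,\bm x(\mu)^\top\Sigma^{-1}\bm x(\mu')=J\iint\pi_n\,\widehat\mu\,\overline{\widehat\mu'}\,F_n\,d\omega\,d\lambda .
\end{equation}
Write $\Qc(\mu)=\Qc(\mu,\mu)$. For Gaussian errors, the Kullback--Leibler divergence between the models with regression functions $X_\bi(\mu)$ and $X_\bi(\mu')$ is $\Qc(\mu-\mu')/2$.

\begin{lemma}[Information bounds]\label{lem:info}
Under Assumptions~\ref{as:X} and \ref{as:G}, $\pi_n\le Cx^{2\beta+d}$, and:

(i) $\Qc(\varepsilon_t)\le CJ$;

(ii) $\Qc(\mu)\le CJ(u/\ell)^\kappa$ if $|\widehat\mu(\omega)|\le2\min(1,u|\omega|)$;

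(iii) $|\Qc(\varepsilon_t,\varepsilon_{t'})|\le CJn^{-c}$ if $z>0$ and $|t-t'|\ge\sqrt\ell$;

(iv) $\Qc(\Psi\,dt)\le C\norm\Psi_2^2$ if $z>\gamma$.
\end{lemma}

\begin{proof}
Take a Schwartz function $\phi$ with $\int e^{\im k'\cdot s}\phi(k')\,dk'=1$ for $s\in[0,1]^d$. For $y\in\mathbb C^N$ put $\widehat y(k)=\sum_{\mathcal I_n}y_\bi e^{\im k\cdot s_\bi}$. Then $\widehat y(k)=\int\widehat y(k+k')\phi(k')\,dk'$, and the Cauchy--Schwarz inequality gives
\[
|\widehat y(k)|^2\le\int|\widehat y|^2f_\xi\cdot\int\frac{|\phi(k')|^2}{f_\xi(k+k')}\,dk'\le C\jb k^{2\beta+d}\,y^*\Sigma y .
\]
Taking $k=n\lambda$ and maximizing over $y$ bounds $\pi_n$.

By Lemma~\ref{lem:spec}, $\pi_nF_n\le Cx^{\gamma-d}g_{\ell/x^z}$, and $\int x^{\gamma-d}d\lambda\le C$. This and \eqref{eq:gint} give (i) and (ii). For (iii), integration by parts in $\omega$ gives
\[
|\Qc(\varepsilon_t,\varepsilon_{t'})|\le CJ\int x^{\gamma-d}\min(1,x^{-2z}\sqrt\ell)\,d\lambda\le CJ\ell^{\alpha/2}
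\]
for any $\alpha\in(0,1]$ with $2z\alpha<\gamma$. For (iv), Plancherel's identity gives
\[
\Qc(\Psi\,dt)\le CJ\ell\norm\Psi_2^2\int x^{\gamma-d-z}d\lambda\le CJ\ell n^{z-\gamma}\norm\Psi_2^2=C\norm\Psi_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nogo} (The obstacle)}
\begin{proof}
As $u\to0$, $\mathcal A_uX_\bi(\tau_a)\to X_\bi(\tau_a)$ in mean square, so $\Lambda_\tau=0$. For the second claim take $u=N^{-1/4}$ and $\Psi_N=bN^{-1/2}(2u)^{-1}\bm1_{[\tau-u,\tau+u]}$. The Kullback--Leibler divergence is at most $(b^2/2c)\,\E\{X_\bi(\tau)-\mathcal A_uX_\bi(\tau)\}^2\to0$. Pinsker's inequality concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates} (Minimax rates and the threshold)}
\begin{proof}
\emph{The number of impacts.} By \eqref{eq:dec}, \eqref{eq:global} and Lemma~\ref{lem:size}, $\widehat\theta/\theta\to1$ in probability and, with probability tending to one,
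\[
\sup_t\Big|\theta^{-1}\widehat K(t)-\sum_b\eta_b\Cc(t-\tau_b)\Big|\le n^{-c}.
\]
Let $\mathcal W_a=[\tau_a-\sqrt h,\tau_a+\sqrt h]$. By Lemma~\ref{lem:kern}, $|\widehat K|/\theta\le C\sqrt h+n^{-c}=o(1/\log N)$ outside these windows, while $|\widehat K(\tau_a)|/\theta\ge\epsilon_0/2$. So every recorded point lies in a window, and the algorithm continues as long as a window remains. Each deletion removes one whole window and does not touch the others. Hence $\widehat A=A$, and $\widehat\tau_a$ maximizes $|\widehat K|$ on $\mathcal W_a$.

\emph{The locations.} On $\mathcal W_a$ write $\widehat K(t)/\theta=\eta_a\Cc(t-\tau_a)+R_a(t)$. The terms $\Cc(t-\tau_b)$, $b\ne a$, have size $h\le\rho$ there, by Lemma~\ref{lem:kern}. So $R_a$ has size $\rho$. Put $\Delta=\widehat\tau_a-\tau_a$. The maximizing property gives
\[
\epsilon_0(1-|\Cc(\Delta)|)\le2\sup|R_a|=o_p(1).
\]
By Lemma~\ref{lem:cov}(iii), $\dd(\Delta)=o_p(1)$. Thus $\widehat K(\widehat\tau_a)$ and $\widehat K(\tau_a)$ both have the sign of $\eta_a$ with probability tending to one, and on this event
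\[
c\,\dd(\Delta)^2\le|R_a(\widehat\tau_a)-R_a(\tau_a)| .
\]
Let $2^{j+1}\rho<1$. By \eqref{eq:local} and Markov's inequality, the probability that this holds with $2^j\rho<\dd(\Delta)\le2^{j+1}\rho$ is at most $C2^j\rho^2/(2^j\rho)^2=C2^{-j}$. Summing over large $j$ gives $\dd(\Delta)=O_p(\rho)$. By \eqref{eq:scales}, $\Delta=O_p(\delta_n)$.

\emph{The coefficients.} By \eqref{eq:local} and Lemmas~\ref{lem:kern} and \ref{lem:cov}(iii),
\begin{equation}\label{eq:mat}
\theta^{-1}\widehat K(\widehat\tau_a)=\eta_a+O_p(\rho),\qquad
\theta^{-1}\widehat\Theta(\widehat\tau_a,\widehat\tau_b)=\bm1_{a=b}+O_p(\rho).
\end{equation}
Together with \eqref{eq:etahat}, this proves (i).

\emph{Lower bounds.} If two laws have divergence at most $1/2$, Pinsker's inequality shows that every test between them has an error probability of at least $1/4$. Let $t=1/2$ and $\mu=\varepsilon_t$, and let $c_1>0$ be small. We compare $\mu$ with three alternatives $\mu'$, using Lemma~\ref{lem:info}(i) and (ii).

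For the location take $\mu'=\varepsilon_{t+c_1\delta_n}$. The divergence is at most $CJ(c_1\delta_n/\ell)^\kappa=Cc_1^\kappa$.

For the oracle bound take $\mu'=(1+c_1J^{-1/2})\varepsilon_t$. The divergence is at most $Cc_1^2$.

If $2z<q\gamma$, let $\upsilon$ be the uniform law on $[t-h,t+h]$ and take $\mu'=(1+c_1\rho)\varepsilon_t-c_1\rho\,\upsilon$. The slope $-c_1\rho\,\upsilon$ has Lipschitz constant $c_1\rho(2h)^{-1/q}\le c_1\le L$ on $L^q$. The divergence is at most $Cc_1^2\rho^2J\vartheta=Cc_1^2$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt} (Oracle property and chi-square limit)}
\begin{proof}
Here $h=\ell$, $\vartheta=1$ and $\rho=J^{-1/2}$. Since $2z>q\gamma$, both $\epsilon_n$ and $\ell^{1/q}/\rho$ are negative powers of $n$. Lemma~\ref{lem:size} and \eqref{eq:global} give
\begin{equation}\label{eq:B}
\sup|B|=o_p(\rho).
\end{equation}

The process $S$ is centered, stationary and Gaussian, with spectral density
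\[
(\theta M)^{-2}\int\Big|\sum_\bi\widetilde\zeta_\bi e^{\im\lambda\cdot\bi}\Big|^2|\widehat D(\lambda)|^2F_n(\lambda,\omega)\,d\lambda .
\]
By Lemma~\ref{lem:spec} and Parseval's identity, its covariance is $\rho^2$ times an $\ell$-kernel, and its variance $\sigma_n^2$ is at least $cM^{-2}|D^\top\widetilde\zeta|^2$. Assumption~\ref{as:err}(b) therefore gives $\sigma_n\asymp\rho$. By Lemma~\ref{lem:kern}, the correlations between distinct $S(\tau_a)$ are $O(\ell)$, and
\[
\Var\int_0^1S^2=2\iint\Cov(S(t),S(u))^2\,dt\,du\le C\rho^4\ell .
\]
Consequently
\begin{equation}\label{eq:S}
\sigma_n^{-1}(S(\tau_a))_{a\le A}\xrightarrow{\mathcal D}\mathcal N_A(0,\mathrm{Id}),\qquad
\norm S_2/\sigma_n\xrightarrow{\Pp}1 .
\end{equation}

Let $K^\circ(t)=\widehat K(t)-\sum_b\widehat\eta_b\widehat\Theta(t,\widehat\tau_b)$. By \eqref{eq:dec},
\begin{equation}\label{eq:res}
\theta^{-1}K^\circ(t)=S(t)+B(t)+R^\circ(t)-\sum_b(\widehat\eta_b-\eta_b)\,\theta^{-1}\widehat\Theta(t,\widehat\tau_b),
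\end{equation}
where
\[
R^\circ(t)=\sum_b\eta_b\{\Cc(t-\tau_b)-\Cc(t-\widehat\tau_b)\}+\sum_b\eta_b\{Q(t,\tau_b)-Q(t,\widehat\tau_b)\}.
\]
Recall that $\dd(\widehat\tau_b-\tau_b)=O_p(\rho)$. By \eqref{eq:global}, the second sum is $O_p(\rho^2n^\epsilon)$ uniformly in $t$. By Lemmas~\ref{lem:kern} and \ref{lem:cov}(iii), the first sum is $O_p(\rho^2+\ell)$ at each $\widehat\tau_a$ and is $O_p(\rho\sqrt\ell)$ in $L^2$. All these terms are $o_p(\rho)$ for small $\epsilon$.

The left side of \eqref{eq:res} vanishes at $\widehat\tau_a$, and $S(\widehat\tau_a)=S(\tau_a)+O_p(\rho^2)$ by \eqref{eq:local}. With \eqref{eq:mat} and \eqref{eq:B}, this gives
\[
\widehat\eta_a-\eta_a=S(\tau_a)+o_p(\rho).
\]
The oracle estimator satisfies the same equations with $B=R^\circ=0$ and $\widehat\tau=\tau$, so it has the same expansion.

Next, $\norm{\theta^{-1}\widehat\Theta(\cdot,\widehat\tau_b)}_2\le C\sqrt\ell+\sup|Q|=o_p(1)$. Taking $L^2$ norms in \eqref{eq:res} gives $\norm{K^\circ}_2/\theta=\norm S_2+o_p(\rho)$. Hence $\widehat\sigma_n/\sigma_n\to1$ in probability, and \eqref{eq:S} gives the limit laws.

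If $\tau$ is known, then $R^\circ=0$ and the second relation in \eqref{eq:mat} holds directly. No lower bound on $|\eta_a|$ is then used.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test} (Optimal test with unknown locations)}
\begin{proof}
(i) Under $H_0$, $\widehat K/\theta=S+B$. By \eqref{eq:local}, the supremum of $|S|$ over an interval of length $\ell$ has mean at most $C\sigma_n$. By Gaussian concentration it exceeds $\sigma_n(C+y)$ with probability at most $e^{-y^2/2}$. A union bound over $\lceil n^z\rceil$ intervals, with \eqref{eq:B} and \eqref{eq:S}, gives $T_n\le(2z+o_p(1))\log n$. Since $m>z$, the size tends to zero.

Now let $\bar\eta=\max_a|\eta_a|\ge C_0\rho\sqrt{\log n}$. Evaluate \eqref{eq:dec} at the largest impact, and also take its $L^2$ norm. With probability tending to one,
\[
\sup|\widehat K|/\theta\ge\bar\eta/2,\qquad\norm{\widehat K}_2/\theta\le C\rho+\bar\eta n^{-c}.
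\]
Thus $T_n\ge c\min(C_0^2\log n,\,n^{c})$, which exceeds $2m\log n$ for large $C_0$ and $n$.

(ii) Take $K\asymp\ell^{-1/2}$ points $t_j\in[1/4,3/4]$ that are $\sqrt\ell$ apart, and put $\eta^2=c_0^2J^{-1}\log n$. With $\Phi=0$, compare $H_0$ with the uniform mixture of the single impacts $(\eta,t_j)$. Conditionally on $X$, the second moment of the likelihood ratio is
\[
K^{-2}\sum_{j,l}\exp(\eta^2W_{jl}),\qquad W_{jl}=\bm x(\varepsilon_{t_j})^\top\Sigma^{-1}\bm x(\varepsilon_{t_l}).
\]
Because $\beta\le\nu$, we have $\int f\,d\omega\le Cf_\xi$. So the covariance matrix of $\Sigma^{-1/2}\bm x(\varepsilon_t)$ has bounded operator norm, and its trace is at most $CJ$. By \eqref{eq:wick}, $\norm{W_{jl}-\E W_{jl}}_{(p)}\le C_p\sqrt J$. A union bound with large $p$ and Lemma~\ref{lem:info} show that, with probability tending to one,
\[
\max_jW_{jj}\le CJ,\qquad\max_{j\ne l}|W_{jl}|\le CJn^{-c}.
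\]
The second moment is then at most $K^{-1}n^{Cc_0^2}+1+o(1)$, which tends to one for small $c_0$. The conditional total variation distance tends to zero in probability. Since $X$ has the same law under both hypotheses, the unconditional distance tends to zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eff} (Efficiency)}
\begin{proof}
Let $P_n=\int F_n\,d\omega$, and let $E_n$ be the lattice spectral density of $n^\beta\xi_\bi$. By dominated convergence in the aliasing sums, $P_n\to P\asymp|\lambda|^{-2\nu-d}$ and $E_n\to E\asymp|\lambda|^{-2\beta-d}$ for $\lambda\ne0$. Put $u=|\widehat D|^2$.

\emph{The variance.} We have $J\sigma_n^2=N(\theta M)^{-2}y^\top\Gamma y$, where $y=n^\beta D\zeta$ and $\Gamma$ is the covariance matrix of $(\widetilde X_\bi(t))_\bi$. The trend contributes $o_p(N)$ to the quadratic form, by Remark~\ref{rem:err}. The symbols $uP_n$ and $uE_n$ are bounded and converge in $L^2$. Hence the rest of the form has variance $O(N)$, and Parseval's identity gives the limit of its mean. Since $\theta\to\int uP$,
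\[
J\sigma_n^2\xrightarrow{\Pp}(2\pi)^d\,\frac{\int u^2PE}{(\int uP)^2}.
\]

\emph{The information.} By \eqref{eq:Q}, $\mathfrak F_n/J=\int\pi_nP_n$. For $y,y'\in\mathbb C^N$ with Fourier series $\widehat y,\widehat y'$, the Parseval and Cauchy--Schwarz relations give
\[
|y^*y'|^2\le(2\pi)^{-2d}\,n^{2\beta}y^*\Sigma y\int|\widehat y'|^2/E_n .
\]
Take $y'=\bm e_\lambda$ and maximize over $y$. This bounds $\pi_n$ by $(2\pi)^{-d}$ times the $n$th Fej\'er mean of $1/E_n$. These means converge to $1/E$ in $L^1$. Away from the origin $P_n$ is bounded, and $\pi_nP_n\le C|\lambda|^{\gamma-d}$ everywhere, by Lemma~\ref{lem:info}. Therefore
\[
\limsup\mathfrak F_n/J\le(2\pi)^{-d}\int P/E .
\]

\emph{The filter.} In the Hilbert space $L^2(PE\,d\lambda)$, which contains $1/E$, we have shown that
\[
\mathfrak F_n\sigma_n^2\le\frac{\norm u^2\,\norm{1/E}^2}{\langle u,1/E\rangle^2}+o_p(1).
\]
It suffices to approximate $1/E$ by $u$ in this space. Choose a continuous, even, periodic $u_0\ge0$ that vanishes near the origin and is close to $1/E$. Fix $m>\nu+z+d/4$, and let $\widehat\Delta$ be the symbol of the discrete Laplacian. Approximate $\sqrt{u_0}/\widehat\Delta^m$ uniformly by a real even trigonometric polynomial $\varpi$, and take $\widehat D=\varpi\widehat\Delta^m$. Then $|u-u_0|$ is at most an arbitrarily small multiple of $|\lambda|^{4m}$, which lies in $L^2(PE\,d\lambda)$. Finally, $\widehat\sigma_n/\sigma_n\to1$ by the proof of Theorem~\ref{thm:clt}.
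\end{proof}

\subsection{Proof of Proposition~\ref{prop:slope}}
\begin{proof}
By Lemma~\ref{lem:info}(iv), the divergence between the two laws is at most $C\norm{\Psi-\Psi'}_2^2$ for every $n$. The sum of the error probabilities of any test is therefore at least $\frac12\exp(-C\norm{\Psi-\Psi'}_2^2)$ \citep[Lemma 2.6]{tsybakov}.
\end{proof}

\end{document}
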